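# Convergence of the Bayesian approach to inverse problems at every solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inverse problems with Gaussian white noise whose forward operator is a Borel map from a separable metric space to a separable Hilbert space. We prove that if some estimator converges in probability at every true solution, then so does the posterior distribution of one prior that does not depend on the noise level. Such a prior is obtained from any given prior by adding countably many point masses of arbitrarily small total weight. For bounded injective linear operators on separable Banach spaces, it exists if and only if the problem is regularizable in the deterministic sense. The added masses depend on the operator and are not given explicitly.

## 1 Introduction

Consider the inverse problem

$$y=F(x) \tag{1}$$

where $F$ is a Borel map from a separable metric space $(X,d)$ to a separable Hilbert space $H$. The main example is a bounded linear operator $F=A$ on a Banach space.

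In the deterministic theory, problem (1) is called *regularizable* if there are maps $R_\delta:H\to X$ such that

$$\sup\{d(R_\delta(y),x^\dagger):\|y-F(x^\dagger)\|\le\delta\}\longrightarrow0\quad\text{as }\delta\to0 \tag{2}$$

for every $x^\dagger\in X$. No smoothness of $x^\dagger$ is assumed. Source conditions enter only when one asks for rates [6]. Vinokurov, Petunin and Plichko [25] determined which linear problems are regularizable.

Hofinger and Pikkarainen [12] asked the corresponding question for the Bayesian approach: does the posterior distribution tend to the point measure at $x^\dagger$ as the noise vanishes? They answered it for finite-dimensional linear problems, with normal priors whose variance is tied to the noise level. General priors and infinite dimensions were left open.

Much has been proved since, for normal priors [19, 14, 1, 18], for other priors [21, 13], and for nonlinear problems [26, 20]. Outside special situations, such as a prior that is diagonal in the singular basis of $A$, these results use a priori information on $x^\dagger$, typically through a stability estimate. Such information cannot cover all solutions. By Baire's theorem, if $A^{-1}$ is unbounded, a Banach space is not a countable union of sets on which $A$ has a uniformly continuous inverse.

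The general theory of Bayesian statistics leaves the same gap. Doob's theorem [5] and its quantitative version [22] give convergence outside a null set of the prior, and this set can be topologically large [7]. The theorems of Schwartz [24] and Walker [27] apply at individual points, but give convergence of the distribution of the data. For (1) this means convergence of $F(x)$, not of $x$. In [11], priors are constructed for general losses under structural conditions on the model, and they depend on the noise level. Closest in spirit is the result of Ryabko [23] that, in sequential prediction, the existence of a consistent predictor implies the existence of a Bayesian one. It again concerns the distribution of the data.

In this paper, we show that under white noise the Bayesian approach can be made to converge at every $x^\dagger$ whenever any estimator does (theorem 11). One prior serves for all noise levels, and it can be taken arbitrarily close in total variation to a prescribed prior. No compactness, linearity or continuity is assumed. The same holds for independent, identically distributed measurements with positive densities, under a Kullback–Leibler approximation condition (theorem 12). For bounded injective linear operators on separable Banach spaces, such a prior exists exactly when (2) can be achieved (theorem 13). For these operators, the two theories that [12] set out to connect thus solve the same problems.

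The proof is based on a domination lemma. Prior mass lying just outside a given set can be outweighed by mass inside it, at all noise levels at once and at a cost independent of its distance from the set. For a single sample size, domination of this kind is provided by the reverse information projection [10, 15]. The order in which we apply the lemma is inspired by the recovery of Baire class one functions from a sequence of points [2, 17].

## 2 Bayesian approach to inverse problems with white noise

In this section, we fix the model and formulate the question of convergence.

Using an orthonormal basis, we regard $F=(F_1,F_2,\dots)$ as a map into $\ell^2$ and take $H=\ell^2$. The measurement is the random sequence

$$Y_\sigma=F(x^\dagger)+\sigma\xi \tag{3}$$

where $\xi$ has independent standard normal coordinates. The law of $F(x)+\sigma\xi$ has the density

$$L_\sigma(x,y)=\exp\Big(\frac1{\sigma^2}\sum_iF_i(x)y_i-\frac{\|F(x)\|^2}{2\sigma^2}\Big)$$

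with respect to the law of $\sigma\xi$. The series is read as $0$ on the null set where it diverges. For a prior $\Pi$, the posterior distribution is

$$\mu_{\rm post}(B)=\frac{\int_BL_\sigma(x,Y_\sigma)\,\Pi(dx)}{\int_XL_\sigma(x,Y_\sigma)\,\Pi(dx)}.$$

Since normalization plays no role here, any finite nonzero measure is allowed as a prior. The total mass of a measure $Q$ is denoted by $|Q|$. A *discrete* measure is a finite measure that is a countable sum of point masses.

Following [12], we combine the metrics of Prokhorov and Ky Fan:

$$\rho_{\rm P}(\mu,\delta_{x^\dagger})=\inf\{\varepsilon>0:\mu\{x:d(x,x^\dagger)>\varepsilon\}<\varepsilon\},$$

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})=\inf\{\varepsilon>0:\mathbb P(\rho_{\rm P}(\mu_{\rm post},\delta_{x^\dagger})>\varepsilon)<\varepsilon\}.$$

The latter tends to zero if and only if the posterior mass of every ball around $x^\dagger$ tends to one in probability.

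**Definition 1.** *A prior $\Pi$, independent of $\sigma$, is* convergent *if $\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\to0$ as $\sigma\to0$ for every $x^\dagger\in X$. A family of measurable maps $T_\sigma:\mathbb R^{\mathbb N}\to X$ is a* convergent estimator *if $T_\sigma(Y_\sigma)\to x^\dagger$ in probability for every $x^\dagger\in X$.*

Our question is: "*Which inverse problems have a convergent prior?*" Most of the argument does not use normality, so we work in a more general model.

**Assumption 2.** *The set $X$ is a measurable space. Under $\mathbb P_x$, the observations $Z_1,Z_2,\dots$ are independent and have the density $p_x$ with respect to a probability measure on a countably generated measurable space. The function $p_x(z)$ is jointly measurable and strictly positive. There is a countable set $X_*\subset X$ such that*

$$\inf_{x'\in X_*}\mathbb E_x\log\frac{p_x(Z_1)}{p_{x'}(Z_1)}=0\quad\text{for every }x\in X. \tag{4}$$

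For $t\in\mathbb N$, let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. Let $\lambda$ be the infinite product of the reference measure. For a finite measure $Q$ on $X$, put

$$p_x^t=\prod_{i\le t}p_x(Z_i),\qquad m_Q^t=\int p_x^t\,Q(dx).$$

The posterior distribution after $t$ observations is $\Pi_t(B)=m^t_{\Pi|B}/m^t_\Pi$, where $\Pi|B$ is the restriction of $\Pi$ to $B$.

**Remark 3.** Let the $Z_i$ be independent copies of $F(x)+\xi$. Their average has the form (3) with $\sigma=t^{-1/2}$, and $\Pi_t$ is the corresponding $\mu_{\rm post}$. The expectation in (4) equals $\frac12\|F(x)-F(x')\|^2$. Since $H$ is separable, assumption 2 holds for every Borel map $F$.

## 3 Refutable sets and domination of mixtures

Assumption 2 is in force throughout this section. We construct priors whose posterior distributions concentrate on prescribed sets. The admissible sets are those from which every outside point can be told apart by a test. For related notions, see [16, 4, 8].

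**Definition 4.** *Two sets $C,U\subset X$ are* separated *if there are $c>0$ and events $E_t\in\mathcal F_t$ such that, for all large $t$,*

$$\sup_{x\in C}\mathbb P_x(E_t)\le e^{-ct},\qquad \sup_{x\in U}\mathbb P_x(E_t^c)\le e^{-ct}. \tag{5}$$

*A measurable set $C$ is* refutable *if $X\setminus C$ is the union of an increasing sequence of measurable sets $U_l$, each separated from $C$.*

Separation is symmetric and passes to subsets.

**Lemma 5.**

*(i) If $D_j\in\mathcal F_j$ for $j\ge m$, then $\{x:\mathbb P_x(D_j)\ge\frac12\text{ for all }j\ge m\}$ is refutable.*

*(ii) In the model of remark 3, $F^{-1}(K)$ is refutable for every weakly compact $K\subset H$.*

*Proof.* (i) Let $U_l$ consist of the points $x$ with $\mathbb P_x(D_j)\le\frac12-\frac1l$ for some $m\le j\le l$. Divide the observations into $\lfloor t/l\rfloor$ blocks of length $l$. Let $E_t$ be the event that, for some $m\le j\le l$, the fraction of blocks in which $D_j$ occurs is below $\frac12-\frac1{2l}$. By Hoeffding's inequality, both probabilities in (5) are at most $l\exp(-\lfloor t/l\rfloor/(2l^2))$.

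(ii) Put $\Delta_l(y)=\inf_{h\in K}\max_{i\le l}|y_i-h_i|$ and $U_l=\{x:\Delta_l(F(x))\ge1/l\}$. These sets increase to $X\setminus F^{-1}(K)$, because $K$ is compact in $\mathbb R^{\mathbb N}$. Let $E_t$ be the event $\Delta_l(t^{-1}\sum_{i\le t}Z_i)>1/(2l)$. Both probabilities in (5) are at most $2l\exp(-t/(8l^2))$. $\square$

Fix a discrete probability measure $\Lambda_*$ that gives positive weight to every point of $X_*$. The next lemma is due to Schwartz [24]. We include its proof.

**Lemma 6.** *Let $\Pi$ dominate a positive multiple of $\Lambda_*$. If a measurable set $U$ is separated from $\{x\}$, then $\Pi_t(U)\to0$ almost surely under $\mathbb P_x$.*

*Proof.* Take $c$ and $E_t$ from (5) with $C=\{x\}$. For large $t$,

$$\mathbb E_x\big[1_{E_t^c}\,m^t_{\Pi|U}/p_x^t\big]\le|\Pi|e^{-ct}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $m^t_{\Pi|U}/p_x^t\le e^{-ct/2}$ for large $t$. Choose $x'\in X_*$ for which the expectation in (4) is below $c/4$. The strong law of large numbers, applied to $\log(p^t_{x'}/p^t_x)$, gives $m_\Pi^t/p_x^t\ge e^{-ct/4}$ for large $t$. $\square$

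Let $x$ belong to a refutable set $C$. Lemma 6 removes each set $U_l$ from the posterior distribution, but not their union, since ever closer parts of the complement may take over one after another. The following lemma is our means of preventing this. Its proof is deferred to appendix A.

**Lemma 7.** *Let $C\ne\emptyset$, let $Q$ be a finite measure carried by a set separated from $C$, and let $0<\eta<1$. Then there is a discrete measure $G$ on $C$ with $|G|\le164\,\eta^{-3}|Q|$ such that*

$$\mathbb P_x\big(m_Q^t>\eta\,m_G^t\text{ for some }t\ge1\big)\le\eta\quad\text{for every }x\in C. \tag{6}$$

We call $G$ an *$\eta$-guard* for $Q$ on $C$. It is essential that the bound on $|G|$ does not depend on how well the two sets are separated.

Now let $C_1,C_2,\dots$ be refutable, with sets $U_{k,l}\uparrow X\setminus C_k$ as in definition 4. We call a finite measure *tame* if for every $k$ it is carried by $C_k\cup U_{k,l}$ for some $l$. Restrictions and finite sums of tame measures are tame.

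**Lemma 8.** *Let $Q$ be a finite measure and let $\varepsilon_j>0$ tend to zero. Then $Q=Q'+\sum_{j\ge1}Q_j$, where all terms are tame and $|Q_j|\le\varepsilon_j$.*

*Proof.* For each $k$, choose $l_k$ with $Q(X\setminus(C_k\cup U_{k,l_k}))\le2^{-k}\varepsilon_1$. Let $Q'$ be the restriction of $Q$ to $\bigcap_k(C_k\cup U_{k,l_k})$. It is tame, and the remainder has mass at most $\varepsilon_1$. Split the remainder in the same way into a tame measure $Q_1$ and a new remainder of mass at most $\varepsilon_2$, and continue. $\square$

**Theorem 9.** *Let assumption 2 hold and let $C_1,C_2,\dots$ be refutable. For every prior $\Pi_0$ and every $\varepsilon>0$, there is a discrete measure $\Lambda$ with $|\Lambda|\le\varepsilon$ such that $\Pi=\Pi_0+\Lambda$ satisfies*

$$\Pi_t(C_k)\longrightarrow1\quad\mathbb P_x\text{-almost surely}$$

*for every $k$ and every $x\in C_k$.*

*Proof.* A guard on one of the sets may lie outside another and need a guard of its own. We organize this recursion in stages, each of which is finite.

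*Step 1: cells.* For $b\in\{0,1\}^n$, let the cell $X_b$ consist of the points that, for each $j\le n$, lie in $C_j$ if $b_j=0$ and outside $C_j$ if $b_j=1$. For $k\le n$ with $b_k=1$, put

$$C_{b,k}=C_k\cap\bigcap_{j<k,\ b_j=0}C_j.$$

Suppose that $X_{b'}$ meets $C_{b,k}$, where $b'\in\{0,1\}^n$. Then $b'_j\le b_j$ for $j<k$, and $b'_k<b_k$. Hence $C_{b,k}$ meets only cells whose index is lexicographically smaller than $b$.

*Step 2: construction.* Define

$$\eta_n=4^{-n},\qquad\kappa_n=(1+164\,n\,\eta_n^{-3})^{2^n},\qquad\varepsilon_n=\frac{\varepsilon}{2^{n+1}\kappa_n}.$$

By lemma 8, write

$$\Pi_0+\tfrac\varepsilon2\Lambda_*=S_0+\sum_{n\ge1}Q_n$$

with tame terms and $|Q_n|\le\varepsilon_n/2$. The input $I_n$ of stage $n\ge1$ is the sum of $Q_n$ and of finitely many tame measures passed on from earlier stages.

At stage $n$, we start with the tame measure $S=I_n$ and go through all $b\in\{0,1\}^n$ in decreasing lexicographic order. When $b$ is reached, we set $Q_{n,b}=S|X_b$. For every $k\le n$ with $b_k=1$ and $C_{b,k}\ne\emptyset$, we then do the following.

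1. Choose an $\eta_n$-guard $G=G_{n,b,k}$ for $Q_{n,b}$ on $C_{b,k}$. Lemma 7 applies because $Q_{n,b}$ is tame and vanishes on $C_k$, so it is carried by some $U_{k,l}$.
2. By lemma 8, write $G=G'+\sum_{j>n}G_j$ with tame terms and $|G_j|\le\varepsilon_j/(2n4^n)$.
3. Add $G'$ to $S$, and pass $G_j$ on to stage $j$ for each $j>n$.

Let $S_n$ be the final value of $S$. It is tame. By step 1, no mass is added to a cell once it has been reached, so

$$S_n=\sum_{b\in\{0,1\}^n}Q_{n,b}. \tag{7}$$

Stage $n$ produces at most $n2^n$ guards, so it passes mass at most $2^{-n-1}\varepsilon_j$ to stage $j$. Therefore $|I_j|\le\varepsilon_j$ for all $j$. The treatment of one cell multiplies $|S|$ by at most $1+164\,n\,\eta_n^{-3}$. Hence

$$|S_n|\le\kappa_n|I_n|\le2^{-n-1}\varepsilon\qquad(n\ge1).$$

Put $\Pi=\sum_{n\ge0}S_n$. Each piece of each guard enters exactly one $S_n$ with $n\ge1$. Thus

$$\Pi=\Pi_0+\tfrac\varepsilon2\Lambda_*+\sum_{n,b,k}G_{n,b,k}, \tag{8}$$

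and the last sum is discrete with mass at most $\varepsilon/2$. So $\Pi$ has the required form.

*Step 3: convergence.* Fix $x\in X$. Let $B_k$ be the cell of level $k$ that contains $x$, and let $B_0=X$. We show by induction that $\Pi_t(B_k)\to1$ almost surely under $\mathbb P_x$. This suffices, because $B_k\subset C_k$ when $x\in C_k$.

If $x\notin C_k$, then $C_k$ is separated from $\{x\}$ and $B_k=B_{k-1}\setminus C_k$. The induction step follows from lemma 6.

Let $x\in C_k$. We have to show that $\Pi_t(B)\to0$ for $B=B_{k-1}\setminus C_k$. For $n\ge k$, the set $B$ is the union of the cells $X_b$ of level $n$ for which $b_k=1$ and $(b_1,\dots,b_{k-1})$ is the index of $B_{k-1}$. For each such $b$ we have $x\in C_{b,k}$. By (6), (7) and (8), with probability at least $1-2^n\eta_n=1-2^{-n}$,

$$m^t_{S_n|B}\le\eta_n\sum_bm^t_{G_{n,b,k}}\le\eta_n\,m_\Pi^t\quad\text{for all }t, \tag{9}$$

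where the sum runs over these $b$. By the Borel–Cantelli lemma, almost surely (9) holds for all large $n$.

For each fixed $n\ge0$, tameness shows that $S_n|B$ is carried by some $U_{k,l}$. By lemma 6,

$$m^t_{S_n|B}/m_\Pi^t\le\Pi_t(U_{k,l})\longrightarrow0$$

almost surely. Combining the two facts, almost surely

$$\limsup_{t\to\infty}\Pi_t(B)\le\sum_{n\ge N}\eta_n$$

for all large $N$. Hence $\Pi_t(B)\to0$. $\square$

For white noise, the restriction to the noise levels $\sigma=t^{-1/2}$ with integer $t$ can be removed.

**Corollary 10.** *In the model (3), let $K_1,K_2,\dots\subset H$ be weakly compact. For every prior $\Pi_0$ and every $\varepsilon>0$, there is a discrete measure $\Lambda$ with $|\Lambda|\le\varepsilon$ such that, for the prior $\Pi_0+\Lambda$,*

$$\mu_{\rm post}(F^{-1}(K_j))\longrightarrow1$$

*in probability as $\sigma\to0$, whenever $F(x^\dagger)\in K_j$.*

*Proof.* Add the closed balls with centre $0$ and integer radius to the family. Apply theorem 9 to the preimages, which are refutable by lemma 5. Let $x^\dagger$ belong to $C=F^{-1}(K_j)$ and to $B=\{x:\|F(x)\|\le r\}$ with $r\in\mathbb N$.

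Put $t=\sigma^{-2}$ and $n=\lfloor t\rfloor$. We may take $Y_\sigma=F(x^\dagger)+W_t/t$, where $W$ is a sequence of independent Brownian motions. The increments of $W$ over unit intervals give the model of remark 3. Then $\mu_{\rm post}(dx)$ is proportional to $J(x)\Pi_n(dx)$, where

$$J(x)=\exp\Big(\langle F(x)-F(x^\dagger),W_t-W_n\rangle-\frac{t-n}2\|F(x)-F(x^\dagger)\|^2\Big).$$

The function $J$ is independent of $\Pi_n$. Moreover, $\mathbb EJ(x)=1$ for all $x$, and $\mathbb EJ(x)^{-1}\le e^{4r^2}$ for $x\in B$. By the Cauchy–Schwarz inequality,

$$\mu_{\rm post}(X\setminus C)\le\frac1{\Pi_n(B)^2}\int_BJ^{-1}\,d\Pi_n\int_{X\setminus C}J\,d\Pi_n.$$

Here $\Pi_n(B)\to1$, the first integral has bounded expectation, and the second has expectation $\mathbb E\,\Pi_n(X\setminus C)\to0$. $\square$

## 4 Convergence for the Bayesian approach

We can now answer the question of section 2. Theorems 11, 12 and 13 are our main results.

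**Theorem 11.** *Let $X$ be a separable metric space and let $F:X\to H$ be Borel. In the model (3), the following are equivalent.*

*(i) There is a convergent estimator.*

*(ii) For every $\varepsilon>0$, the space $X$ is a countable union of sets of diameter at most $\varepsilon$ of the form $F^{-1}(K)$, with $K\subset H$ weakly compact.*

*(iii) There is a convergent prior.*

*(iv) For every prior $\Pi_0$ and every $\varepsilon>0$, there is a discrete measure $\Lambda$ with $|\Lambda|\le\varepsilon$ such that $\Pi_0+\Lambda$ is convergent.*

*Proof.* (i)⇒(ii). This step follows the idea of Le Cam and Schwartz [16]. For a measurable set $D\subset\mathbb R^{\mathbb N}$ and fixed $\sigma$, the function $h\mapsto\mathbb P(h+\sigma\xi\in D)$ is weakly continuous on balls of $H$. Indeed, the density of $h+\sigma\xi$ with respect to the law of $\sigma\xi$ has $L^2$ norm $\exp(\|h\|^2/(2\sigma^2))$. Approximating $1_D$ in $L^2$ by bounded functions of finitely many coordinates therefore gives a uniform approximation on balls by weakly continuous functions.

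For $z$ in a countable dense subset of $X$ and $m\in\mathbb N$, the set

$$K_{z,m}=\Big\{h:\|h\|\le m,\ \ \mathbb P\big(d(T_{1/j}(h+\xi/j),z)\le\tfrac\varepsilon2\big)\ge\tfrac12\text{ for all }j\ge m\Big\}$$

is thus weakly compact. Since the estimator converges, $F(x)\in K_{z,m}$ implies $d(x,z)\le\varepsilon/2$. Conversely, $d(x,z)<\varepsilon/2$ implies $F(x)\in K_{z,m}$ for large $m$.

(ii)⇒(iv). Apply corollary 10 to all the sets $K$ that (ii) provides for the diameters $1,\frac12,\frac13,\dots$. Every ball around $x^\dagger$ contains one of the sets $F^{-1}(K)$ that contain $x^\dagger$.

(iv)⇒(iii) is immediate.

(iii)⇒(i). Let $(z_j)$ be dense in $X$ and let $d'=\min\{d,1\}$. For $\sigma\le1$, let $T_\sigma$ be the first of the points $z_j$, $j\le1/\sigma$, that minimizes $\int d'(z_j,x)\,\mu_{\rm post}(dx)$. The triangle inequality gives

$$d'(T_\sigma,x^\dagger)\le\min_{j\le1/\sigma}d'(z_j,x^\dagger)+2\int d'(x,x^\dagger)\,\mu_{\rm post}(dx),$$

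which tends to zero in probability. $\square$

The equivalence between estimators and priors extends to other noise distributions, and to any quantity derived from $x$.

**Theorem 12.** *Let assumption 2 hold and let $g$ be a measurable map from $X$ to a separable metric space. The following are equivalent.*

*(i) There are $\mathcal F_t$-measurable estimators $T_t$ with $T_t\to g(x)$ in $\mathbb P_x$-probability for every $x\in X$.*

*(ii) For every prior $\Pi_0$ and every $\varepsilon>0$, there is a discrete measure $\Lambda$ with $|\Lambda|\le\varepsilon$ such that, for the prior $\Pi_0+\Lambda$ and every $x\in X$,*

$$\rho_{\rm P}(\Pi_t\circ g^{-1},\delta_{g(x)})\longrightarrow0\quad\mathbb P_x\text{-almost surely}.$$

*Proof.* Assume (i). For $z$ in a countable dense subset of the metric space and $m,n\in\mathbb N$, the set

$$\{x:\mathbb P_x(d(T_j,z)\le1/n)\ge\tfrac12\text{ for all }j\ge m\}$$

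is refutable by lemma 5, and $d(g(x),z)\le1/n$ on it. For each $n$, these sets cover $X$. Theorem 9 gives (ii). The converse is proved as in theorem 11. $\square$

We next compare the Bayesian approach with deterministic regularization. The equivalence of (a) and (b) below is due to Vinokurov, Petunin and Plichko [25]. Our contribution is their equivalence with (c), but we prove the whole cycle.

**Theorem 13.** *Let $X$ be a separable Banach space and let $A:X\to H$ be bounded, linear and injective. The following are equivalent.*

*(a) The problem is regularizable in the sense of (2).*

*(b) There is $c>0$ such that $\sup\{\langle Ax,h\rangle:h\in H,\ \|A^*h\|\le1\}\ge c\|x\|$ for all $x\in X$.*

*(c) The model (3) with $F=A$ has a convergent prior.*

*Proof.* Let $K$ be the closure of the image of the unit ball under $A$. It is bounded, closed and convex, hence weakly compact. By the bipolar theorem, $Ax\in K$ if and only if the supremum in (b) is at most one. Thus (b) says that $A^{-1}(K)$ is bounded.

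(a)⇒(b). Let $D_j$ be the set of all $x$ such that $\|R_\delta(y)-x\|\le1$ whenever $\|y-Ax\|\le\delta\le1/j$. These sets increase to $X$. By Baire's theorem, some $D_j$ is dense in an open ball with centre $x_0$ and radius $r$.

Let $Ax'\in Ax_0+rK$, and choose $i\ge j$ with $x'\in D_i$. The ball contains a point $x\in D_j$ with $\|Ax-Ax'\|\le1/i$. Both $x$ and $x'$ are within distance one of $R_{1/i}(Ax)$. Hence $\|x'-x_0\|\le r+2$, and $A^{-1}(K)$ is bounded.

(b)⇒(c). The sets $Az+\rho K$, with $z$ in a countable dense subset of $X$ and $\rho>0$ small, satisfy condition (ii) of theorem 11.

(c)⇒(a). This step is valid for any $F$. For each $m\ge1$, take sets $K_{m,k}$ from theorem 11(ii) with $\varepsilon=2^{-m}$. We may assume that each preimage contains a point $z_{m,k}$. Given $y$ and $\delta$, let $u_m=z_{m,k}$, where $k$ is the least index with $\operatorname{dist}(y,K_{m,k})\le\delta$, or $k=1$ if there is none. Put $R_\delta(y)=u_M$, where $M\le1+1/\delta$ is the largest integer such that $d(u_m,u_{m+1})\le2^{1-m}$ for all $m<M$.

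Fix $x^\dagger$ and $m_0$. For $m\le m_0$, consider the first set $K_{m,k}$ that contains $F(x^\dagger)$. The finitely many earlier sets have positive distance from $F(x^\dagger)$. Therefore, if $\delta$ is small and $\|y-F(x^\dagger)\|\le\delta$, this first set is selected, and $d(u_m,x^\dagger)\le2^{-m}$ for all $m\le m_0$. It follows that $M\ge m_0$ and $d(R_\delta(y),x^\dagger)\le5\cdot2^{-m_0}$. $\square$

If $X$ is reflexive, the image of the closed unit ball is closed, so these conditions hold for every bounded injective $A$.

**Remark 14.** For nonlinear problems, regularizability does not imply the existence of a convergent prior. Let $X$ be the closed unit ball of $\ell^2$, let $F(x)=x$, and put

$$d(x,x')=\|x-x'\|+\big|1_{\{\|x\|=1\}}-1_{\{\|x'\|=1\}}\big|.$$

Then (2) holds with $R_\delta(y)=y$ for $\|y\|<1-\delta$ and $R_\delta(y)=y/\|y\|$ otherwise. However, if countably many weakly compact sets cover $X$, one of them contains a nonempty relatively weakly open subset of $X$, by Baire's theorem. This subset meets both the sphere and the open ball, so its diameter is at least one. By theorem 11, there is no convergent estimator under white noise, Bayesian or otherwise.

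This obstruction is absent under the usual assumption of nonlinear Tikhonov regularization [6, chapter 10]. A map $F$, defined on a subset $D$ of a Hilbert space, is *weakly sequentially closed* if $x_n\in D$, $x_n\rightharpoonup x$ and $F(x_n)\rightharpoonup y$ imply $x\in D$ and $F(x)=y$.

**Theorem 15.** *Let $D$ be a subset of a separable Hilbert space and let $F:D\to H$ be weakly sequentially closed. Let $X$ be the set of all $x\in D$ that are the unique solution of least norm of $F(x')=F(x)$, and assume $X\ne\emptyset$. Then the conditions of theorem 11 hold on $X$ with the norm distance.*

*Proof.* Preimages of closed balls are closed, so $F$ is Borel. Consider the countably many sets

$$M=\{x\in D:\|x\|\le\rho,\ \|F(x)\|\le r,\ |F_i(x)-q_i|\le1/n\text{ for }i\le n\}$$

with $r,n\in\mathbb N$ and rational $\rho,q_1,\dots,q_n$. By weak sequential closedness, $F(M)$ is weakly compact. If $x\in X$ and $F(x)\in F(M)$, then $\|x\|\le\rho$ by minimality, and hence $x\in M$. It remains to show that every $x\in X$ lies in sets $M$ of arbitrarily small diameter.

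Choose such sets $M_n\ni x$ with fixed $r$, with $n\to\infty$ and with $\rho\downarrow\|x\|$. Let $x_n\in M_n$ be arbitrary. Then $F(x_n)\rightharpoonup F(x)$. Every weak limit point $x'$ of $(x_n)$ satisfies $F(x')=F(x)$ and $\|x'\|\le\|x\|$, so it equals $x$. Thus $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$, which gives $x_n\to x$. Hence the diameter of $M_n$ tends to zero. $\square$

For a bounded linear operator $A$ between separable Hilbert spaces, $X=\mathcal N(A)^\perp$. After an arbitrarily small change, every prior on this space therefore yields convergence to the minimum norm solution $A^\dagger y$ for every $y$ in the range of $A$. This is the convergence asked for in [12], with no dependence of the prior on $\sigma$.

Convergence at every point is also compatible with rates on smaller sets. Let $M_1,M_2,\dots\subset X$ be nonempty sets with $F(M_j)$ compact. Put

$$\omega_j(\delta)=\sup\{d(x,x'):x,x'\in M_j,\ \|F(x)-F(x')\|\le\delta\},$$

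and let $N_j(\delta)$ be the least size of a $\delta$-net in $F(M_j)$.

**Theorem 16.** *Let the conditions of theorem 11 hold. The measure $\Lambda$ in (iv) can be chosen with the following additional property. If $x^\dagger\in M_j$ and $\delta_\sigma\to0$ satisfies*

$$\log\big(N_j(\delta_\sigma)/\delta_\sigma\big)\le\delta_\sigma^2/\sigma^2,$$

*then $\mu_{\rm post}\{x:d(x,x^\dagger)>\omega_j(10\delta_\sigma)\}\to0$ in probability as $\sigma\to0$.*

*Proof.* By theorem 11(ii), $F$ is injective. Let $\Lambda_{i,j}$ be the uniform distribution on the preimage of a minimal $2^{-i}$-net in $F(M_j)$. Apply corollary 10, with $\varepsilon/2$, to the prior $\Pi_0+\frac\varepsilon2\sum_{i,j\ge1}2^{-i-j}\Lambda_{i,j}$. Use the sets from theorem 11(ii) together with the sets $F(M_j)$. The resulting prior $\Pi$ is convergent, and $\mu_{\rm post}(M_j)\to1$ in probability.

The rest is the testing argument of [9]. Write $\delta=\delta_\sigma$ and $u=\delta^2/\sigma^2$, so that $u\to\infty$. Put $\ell(x)=L_\sigma(x,Y_\sigma)/L_\sigma(x^\dagger,Y_\sigma)$. Choosing $i$ with $\delta\le2^{-i}<2\delta$, we find an atom $z$ with $\|F(z)-F(x^\dagger)\|\le2\delta$ and mass at least $ce^{-u}$, where $c>0$ is independent of $\sigma$. With probability tending to one, $\ell(z)\ge e^{-3u}$, and hence $\int\ell\,d\Pi\ge ce^{-4u}$.

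Let $U=\{x\in M_j:\|F(x)-F(x^\dagger)\|>10\delta\}$. For each point $h$ of a minimal $\delta$-net with $\|h-F(x^\dagger)\|\ge9\delta$, let $e_h$ be the unit vector in the direction $h-F(x^\dagger)$. Let $E$ be the event that $\langle Y_\sigma-F(x^\dagger),e_h\rangle>4\delta$ for some such $h$. Then

$$\mathbb P_{x^\dagger}(E)\le N_j(\delta)e^{-8u}\le e^{-7u},\qquad \mathbb P_x(E^c)\le e^{-8u}\quad(x\in U).$$

Hence $\mathbb E_{x^\dagger}[1_{E^c}\int_U\ell\,d\Pi]\le|\Pi|e^{-8u}$, and $\mu_{\rm post}(U)\to0$ in probability. On $M_j\setminus U$ we have $d(x,x^\dagger)\le\omega_j(10\delta)$. $\square$

For example, let $A$ be an injective operator between Hilbert spaces with singular values of order $i^{-b}$, $b>0$. Take the source sets $\{(A^*A)^\nu v:\|v\|\le\tau\}$ with rational $\nu,\tau>0$. Then $\omega(\delta)=\mathcal O(\delta^{2\nu/(2\nu+1)})$ and $\log N(\delta)=\mathcal O(\delta^{-1/(b(2\nu+1))})$. One prior thus converges on the whole space and contracts at the rate $\sigma^{4b\nu/(4b\nu+2b+1)}$ at every point of each of these sets.

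## 5 Conclusions

Under white noise, an inverse problem with a Borel forward map between the separable spaces considered here has a convergent prior exactly when it has a convergent estimator. In that case, the exceptional set in Doob's theorem can be removed by an arbitrarily small change of any prior. For bounded injective linear operators on separable Banach spaces, the condition coincides with deterministic regularizability. For nonlinear operators it is strictly stronger.

These are existence results. The added point masses depend on the forward operator and come from compactness and maximality arguments, so the proof gives no algorithm. The convergence is pointwise in $x^\dagger$, as in (2). For general noise we have used positive densities and condition (4), both of which are automatic for white noise. We do not know whether theorem 12 remains true without (4).

## A Proof of lemma 7

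We first treat a single sample size.

**Lemma 17.** *Let $C\ne\emptyset$, let $f\ge0$ be $\mathcal F_t$-measurable and $\lambda$-integrable, and let $\theta>0$. There is a discrete measure $G$ on $C$ with $|G|\le\theta^{-1}\int f\,d\lambda$ such that $\mathbb P_x(f>m_G^t)\le\theta$ for every $x\in C$.*

*Proof.* Put $\Phi(G)=\int\min\{f,m_G^t\}\,d\lambda$. Let $\mathcal G$ be the set of discrete measures on $C$ with $\Phi(G)\ge\theta|G|$, ordered setwise. It contains $0$, and its members satisfy the required bound on the mass.

A chain in $\mathcal G$ without a largest element contains an increasing sequence whose masses tend to the supremum of the masses in the chain. The limit of this sequence is an upper bound of the chain, and it lies in $\mathcal G$ by monotone convergence. By Zorn's lemma, $\mathcal G$ has a maximal element $G$. For $x\in C$ and $s\downarrow0$,

$$\frac{\Phi(G+s\delta_x)-\Phi(G)}s=\int\min\Big\{\frac{(f-m_G^t)_+}s,\ p_x^t\Big\}\,d\lambda\longrightarrow\mathbb P_x(f>m_G^t).$$

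If the limit exceeded $\theta$, then $G+s\delta_x$ would lie in $\mathcal G$ for small $s$, contrary to maximality. $\square$

*Proof of lemma 7.* If $Q=0$, take $G=0$. Otherwise we may assume $|Q|=1$. It suffices to find a discrete measure $\tilde G$ on $C$ with

$$|\tilde G|\le164\,\eta^{-2},\qquad\mathbb P_x(m_Q^t>m_{\tilde G}^t\text{ for some }t)\le\eta\quad(x\in C), \tag{10}$$

and to put $G=\tilde G/\eta$.

*(i) Large sample sizes.* Let $c$ and $E_t$ be as in (5). Choose $t_0\ge1$ such that (5) holds for $t>t_0$ and $\sum_{t>t_0}2e^{-ct/2}\le\eta/3$. For $t>t_0$, the function $f=m_Q^t1_{E_t^c}$ has integral at most $e^{-ct}$. Lemma 17 with $\theta=e^{-ct/2}$ gives a measure $G_t$ on $C$ with

$$|G_t|\le e^{-ct/2},\qquad\mathbb P_x(m_Q^t>m_{G_t}^t)\le\mathbb P_x(E_t)+\theta\le2e^{-ct/2}\quad(x\in C). \tag{11}$$

Using lemma 17 in this way for $t\le t_0$ would require a mass that depends on $t_0$. The remaining steps avoid this.

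*(ii) Finitely many points.* Since $L^1(\lambda)$ is separable, there are points $x_1,x_2,\dots\in C$ whose densities $p_{x_i}^{t_0}$ are dense in $\{p_x^{t_0}:x\in C\}$. For a finitely supported probability measure $w$ on these points, put

$$V(w)=\max_{t\le t_0}\big(m_Q^t/m_w^t\big)^{1/2}.$$

This is a convex function of $w$. Under the mixture $\sum_iw_i\mathbb P_{x_i}$, the ratio $m_Q^t/m_w^t$ is a positive martingale with mean one. By the maximal inequality, the event $V(w)>v$ has probability at most $v^{-2}$ under this mixture. Therefore

$$\sum_iw_i\,\mathbb E_{x_i}V(w)\le2. \tag{12}$$

We claim that for each $n$ there is a probability measure $w^{(n)}$ on $\{x_1,\dots,x_n\}$ with

$$\mathbb E_{x_i}V(w^{(n)})<3\quad\text{for all }i\le n. \tag{13}$$

Let $\mathcal K$ be the set of $v\in\mathbb R^n$ for which some $w$ on these points satisfies $\mathbb E_{x_i}V(w)\le v_i$ for all $i\le n$. It is convex. If the claim fails, $\mathcal K$ is disjoint from $(-\infty,3)^n$. By the separation theorem, there is then a probability vector $w$ with $\sum_iw_iv_i\ge3$ for all $v\in\mathcal K$.

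Let $\bar w$ be the average of $w$ and the uniform vector. By (12) for $\bar w$, the numbers $\mathbb E_{x_i}V(\bar w)$ are finite, so they form a point of $\mathcal K$. But $V(\bar w)\le\sqrt2\,V(w)$, and (12) for $w$ gives

$$\sum_iw_i\,\mathbb E_{x_i}V(\bar w)\le2\sqrt2<3.$$

This contradiction proves (13).

*(iii) Passage to the limit.* We use the following fact [3, lemma A1.1]. If $f_n\ge0$ are random variables with bounded expectations, there are finite convex combinations $g_n$ of $f_n,f_{n+1},\dots$ that converge almost surely to a finite limit.

Apply it under $\lambda$ successively for $t=1,\dots,t_0$. Convergence already obtained is preserved by further combinations of this kind. We get convex combinations $\tilde w^{(n)}$ of $w^{(n)},w^{(n+1)},\dots$ such that

$$m^t_{\tilde w^{(n)}}\longrightarrow m_\infty^t\quad\text{almost surely for }t\le t_0,$$

where $m_\infty^t$ is finite and $\mathcal F_t$-measurable. Put $V_\infty=\max_{t\le t_0}(m_Q^t/m_\infty^t)^{1/2}\in(0,\infty]$. By (13), convexity and Fatou's lemma, $\mathbb E_{x_i}V_\infty\le3$ for every $i$. With $a=81\eta^{-2}$, Markov's inequality gives

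$$\mathbb P_x\big(m_Q^t>a\,m_\infty^t\text{ for some }t\le t_0\big)\le\eta/3 \tag{14}$$

for $x=x_i$. The event belongs to $\mathcal F_{t_0}$, so by density (14) holds for every $x\in C$.

*(iv) Return to a measure on $C$.* The limits $m_\infty^t$ need not come from a measure on $C$. We replace them by a term of the sequence and correct the error with lemma 17. Put

$$D_{t,n}=\big\{m^t_{\tilde w^{(n)}}<m_\infty^t/2\big\}\in\mathcal F_t.$$

The indicators of these events tend to zero almost surely. By dominated convergence, we can fix $n$ such that

$$\int_{D_{t,n}}m_Q^t\,d\lambda\le\frac{\eta}{3t_0^2}\quad\text{for all }t\le t_0.$$

Lemma 17 with $\theta=\eta/(3t_0)$ gives measures $G_t$ on $C$, for $t\le t_0$, with

$$|G_t|\le\frac1{t_0},\qquad\mathbb P_x\big(m_Q^t1_{D_{t,n}}>m_{G_t}^t\big)\le\frac\eta{3t_0}\quad(x\in C). \tag{15}$$

Define

$$\tilde G=2a\,\tilde w^{(n)}+\sum_{t\ge1}G_t.$$

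Its mass is at most $162\eta^{-2}+2\le164\eta^{-2}$. For $x\in C$, the events in (11), (14) and (15) have total probability at most $\eta$.

Suppose that none of them occurs. Then $m_Q^t\le m_{G_t}^t$ if $t>t_0$, and also if $t\le t_0$ and $D_{t,n}$ occurs. In the remaining case,

$$m_Q^t\le a\,m_\infty^t\le2a\,m^t_{\tilde w^{(n)}}.$$

Thus $m_Q^t\le m_{\tilde G}^t$ for all $t$, which proves (10). $\square$
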